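# THE RANGE OF VALIDITY OF THE MINIMUM PRINCIPLE FOR INTEGRAL PROCESSES WITH SHIFTED ARGUMENTS

Claude

*Autonomous unpublished manuscript*

We consider nonlinear Fredholm and Volterra control processes in which state and control also occur at finitely many prescribed shifted times. The control set need not be convex, and side conditions are allowed. The data are continuously differentiable in the state and satisfy uniform bounds and a contraction-type condition. We prove that Pontryagin's principle in integral form holds for all such processes with given shifts if and only if the shifts have no expanding set. It fails for a strictly convex linear-quadratic problem with two analytic delays. A weaker principle, for finite packets of needles, holds without this restriction. The two principles are equivalent for all processes if and only if the shifts are hyperfinite.

## 1. INTRODUCTION

W. H. Schmidt [16] studied the process

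$$x(s)=h(s)+\int_0^T f(s,t,x(t),u(s))\,dt,\qquad u(s)\in U, \tag{1}$$

in which the control is taken at the outer variable. For convex $U$ he obtained a minimum principle linearized in the control. He asked what can be said for nonconvex $U$, and he observed that side conditions can be handled when the directional limits of the varied controls form a convex cone.

In (1) a needle variation makes the state jump, but only on the needle. If the kernel also has point masses, the jump is carried to other times. This leads to the process

$$x(s)=h(s,x[s],u[s])+\int_0^T f(s,t,x(t),u(s))\,dt, \tag{2}$$

where $x[s]=(x(s),x(\theta_1s),\dots,x(\theta_ks))$, $u[s]$ is defined likewise, and the shifts $\theta_i$ are given. This class contains differential equations with delayed controls, nonlinear neutral equations, and functional equations without an integral term.

For $\dot y=F(t,y,u[t])$, with Pontryagin function $\mathcal H$ and adjoint function $p$, the minimum principle reads

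$$\int_0^T\mathcal H(t,\hat y(t),u[t],p(t))\,dt\ \ge\ \int_0^T\mathcal H(t,\hat y(t),\hat u[t],p(t))\,dt\quad\text{for all controls }u. \tag{3}$$

It is known for constant delays, including incommensurable ones; see Warga and Zhu [17] and Boccia and Vinter [2]. Variable delays were studied by Kharatishvili and Tadumadze [13] and by Matveev [15]. We know of no earlier condition on the delays that is both necessary and sufficient.

We show that the answer depends on the graph that joins $s$ to $\theta_is$. Under the hypotheses of Section 2 we prove the following.

- The analogue of (3) is necessary for all processes (2) if and only if this graph has no expanding set. The same condition characterizes the validity of a Lyapunov convexity theorem (Theorem 1).
- A minimum principle for finite packets of needles is always necessary (Theorem 2).
- The packet principle implies the integral one for all processes if and only if the graph is hyperfinite. Exactly then its normal form is sufficient for global optimality of all processes with $f=0$, without any convexity (Theorem 3).
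- A single shift never destroys (3), but two analytic delays can (Corollary and Theorem 4).

The multiplier rule below is a standard separation argument in the spirit of Bittner [1]. The conditions on the graph come from ergodic theory. Expanding sets correspond to strong ergodicity (Jones and K. Schmidt [10], Marrakchi [14]), and hyperfiniteness to amenability (Connes, Feldman and Weiss [5]). The exhaustion argument in Lemma 3 is familiar there (Kaimanovich [11], Elek [7]). Expansion by monotone maps of an interval was discovered by Bourgain and Yehudayoff [3]. Our example uses a theorem of Boutonnet, Ioana and Salehi Golsefidy [4].

## 2. THE PROBLEM

Let $I=[0,T]$ and let $m$ be Lebesgue measure. Subsets of $I$ are Borel unless stated otherwise, and $C$ denotes various constants. Let $\theta_0=\mathrm{id}$ and let $\theta_1,\dots,\theta_k:I\to I$ be Borel maps. Throughout we assume:

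**(S)** $I$ is a finite union of sets on each of which every $\theta_i$ is injective and changes the measure of subsets by a factor between two positive constants.

A delay with continuous positive derivative is included by putting $\theta_is=s$ where the delayed time is negative. The initial functions then become part of the data.

Join $s$ and $\theta_is$ by an edge. The resulting graph has bounded degrees. The component $O(s)$ of $s$ is called its *orbit*. Let $B^{(n)}$ be the set of points at graph distance at most $n$ from $B$. Then

$$m(B^{(n)})\le C^n m(B). \tag{4}$$

In particular, the orbits that meet a null set form a null set. We say that $B$ *has finite components* if the graph induced on $B$ has only finite components. For $B\subseteq A$ put

$$\operatorname{cut}_A(B)=\sum_{i=1}^k m\{s\in A\cap\theta_i^{-1}A:\ 1_B(s)\ne 1_B(\theta_is)\}.$$

**DEFINITION.** A set $A$ with $m(A)>0$ is *expanding* if there is $\kappa>0$ such that

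$$\operatorname{cut}_A(B)\ge\kappa\, m(B)\,m(A\setminus B)\quad\text{for all }B\subseteq A. \tag{5}$$

The shifts are *hyperfinite* if there are sets $R$ of arbitrarily small measure such that $I\setminus R$ has finite components.

Let $E$ and $Z=\mathbb R\times\mathbb R^\ell\times Z_2$ be separable Banach spaces, and let $U$ be a Borel subset of a complete separable metric space. Controls are Borel maps $u:I\to U$. We are given Borel maps

$$h:I\times E^{k+1}\times U^{k+1}\to E,\qquad f:I\times I\times E\times U\to E,\qquad g:I\times E^{k+1}\times U^{k+1}\to Z$$

with the following properties.

**(H1)** The maps $h,f,g$ are continuously Fréchet differentiable in their state arguments, with uniformly bounded derivatives. They are uniformly bounded when the state arguments are zero.

**(H2)** There are bounded Borel majorants $l_i(s)\ge\|h_{e_i}\|$ and $l(s,t)\ge\|f_e\|$, valid for all states and control values, such that the operator

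$$(M\varphi)(s)=(M_0\varphi)(s)+\int_I l(s,t)\varphi(t)\,dt,\qquad (M_0\varphi)(s)=\sum_{i=0}^k l_i(s)\varphi(\theta_is),$$

has spectral radius less than 1 in $L_1(I)$.

For example, (H2) holds if $M_0=0$ and $\sup_s\int l(s,t)\,dt<1$. It also holds for Volterra kernels if $\sup l_0<1$ and, for $i\ge1$, the difference $s-\theta_is$ is bounded below by a positive constant wherever $l_i(s)\neq0$. This follows by using a weight $e^{-\gamma s}$ with large $\gamma$.

Write $\mathcal T_ux$ for the right-hand side of (2). Successive approximation gives a unique solution $x_u\in L_1(I,E)$, and

$$\|x-x_u\|_1\le C\|x-\mathcal T_ux\|_1\quad\text{for all }x\in L_1(I,E), \tag{6}$$

with $C$ independent of $u$. Put

$$G(u)=(G_0(u),G_1(u),G_2(u))=\int_I g(t,x_u[t],u[t])\,dt.$$

Let $Q\subseteq Z_2$ be convex with nonempty interior. The problem is

$$G_0(u)=\min!\quad\text{subject to}\quad G_1(u)=0,\quad G_2(u)\in Q. \tag{7}$$

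Either side condition may be absent. A *process* is any choice of these data satisfying (H1) and (H2). Local optimality refers to the metric $\varrho(u,v)=m\{u\ne v\}$.

Fix a control $\hat u$ with state $\hat x$. A hat denotes evaluation along this pair. A *multiplier* is a nonzero $\lambda=(\lambda_0,\lambda_1,\lambda_2)\in Z^*$ such that $\lambda_0\ge0$ and $\lambda_2(\zeta-G_2(\hat u))\le0$ for all $\zeta\in Q$.

We shall linearize the integral term but keep the jumps of the state exactly. Put $Y(s,v)=\int_I f(s,t,\hat x(t),v)\,dt$, which is a bounded function. The *frozen state* $\xi_u$ is the solution of

$$\xi(s)=h(s,\xi[s],u[s])+Y(s,u(s)). \tag{8}$$

Since $0\le M_0\le M$, this equation is uniquely solvable and satisfies the analogue of (6). Clearly $\xi_{\hat u}=\hat x$.

Let $b_0=(1-M)^{-1}C_1$, where $C_1$ is a large constant function. The right-hand sides of (2) and (8) preserve the inequality $\|x(s)\|\le b_0(s)$. Hence it holds for all $x_u$ and $\xi_u$. Put $b=C_2(1+\sum_i b_0\circ\theta_i)\in L_1(I)$, with a large constant $C_2\ge2$. From (6) we get

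$$\|x_u-x_v\|_1+\|\xi_u-\xi_v\|_1\le C\int_{\{u\ne v\}^{(1)}}b\,dt. \tag{9}$$

The linearization of (2) is

$$(\mathcal Lz)(s)=\hat h_e(s)z[s]+\int_I\hat f_e(s,t)z(t)\,dt.$$

It is majorized by $M$, so $1-\mathcal L$ is invertible. Thus for every $\lambda\in Z^*$ the *adjoint equation*

$$\int_I\psi(s)(z-\mathcal Lz)(s)\,ds=\int_I\lambda\hat g_e(t)z[t]\,dt\quad\text{for all }z\in L_1(I,E) \tag{10}$$

has a unique solution $\psi\in L_1(I,E)^*$. We regard it as a bounded weak* measurable function with values in $E^*$. For $\mathbf e=(e_0,\dots,e_k)\in E^{k+1}$ and $\mathbf v\in U^{k+1}$ define

$$H(t,\mathbf e,\mathbf v)=\lambda g(t,\mathbf e,\mathbf v)+\int_I\psi(s)f(s,t,e_0,\hat u(s))\,ds.$$

The *integral minimum principle* is

$$\int_I\big[H(t,\xi_u[t],u[t])-\hat H(t)\big]\,dt\ge0\quad\text{for all controls }u. \tag{IP}$$

**REMARK 1.** The equation $\dot y=F(t,y,u[t])$ takes the form (2) if we put $w(s)=F(s,y(s),u[s])$ and $y(s)=y_0+\int_0^sw\,dt$. Giving $y$ a large weight in the norm of $x=(y,w)$ makes $l_0$ small. The frozen state is $(\hat y,F(s,\hat y,u[s]))$, and (IP) becomes (3).

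For the process (1), (IP) says that $\hat u(t)$ minimizes $H(t,h(t)+Y(t,v),v)$ over $v\in U$ for a.e. $t$. If $U$ is convex and the data are smooth in $v$, differentiation gives the condition of [16].

## 3. A MULTIPLIER RULE

Let $W=Z\times L_1(I,E)$, and define the $W$-valued quantities

$$\Phi(t,\mathbf e,\mathbf v)=\big(g(t,\mathbf e,\mathbf v),\ f(\cdot,t,e_0,\hat u(\cdot))\big),$$

$$\delta_u(t)=\Phi(t,\xi_u[t],u[t])-\hat\Phi(t),\qquad D(u)=\int_I\delta_u(t)\,dt.$$

The map $\Phi$ is uniformly Lipschitz in $\mathbf e$. For large $C_2$ we have $\|\Phi(t,\mathbf e,\mathbf v)\|\le b(t)/2$ whenever $\|e_i\|\le b_0(\theta_it)$ for all $i$. By (4) and (9), $G$ and $D$ are continuous with respect to $\varrho$.

Define a bounded linear map $\Lambda:W\to Z$ by

$$\Lambda(\gamma,w)=\gamma+\int_I\hat g_e(t)z[t]\,dt,\qquad z=(1-\mathcal L)^{-1}w.$$

By (10), $H=\lambda\Lambda\Phi$. Hence (IP) means that $\lambda\Lambda D(u)\ge0$ for all $u$.

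**LEMMA 1.** Let $\varepsilon_n\downarrow0$. Suppose that $\varrho(u_n,\hat u)+\|\xi_{u_n}-\hat x\|_1\le C\varepsilon_n$ and $D(u_n)/\varepsilon_n\to d$. Then

$$(G(u_n)-G(\hat u))/\varepsilon_n\to\Lambda d.$$

*Proof.* Write $\xi_n=\xi_{u_n}$, $d=(\gamma,w)$ and $z=(1-\mathcal L)^{-1}w$. By (8),

$$(\mathcal T_{u_n}\xi_n-\xi_n)(s)=\int_I\big[f(s,t,\xi_n(t),u_n(s))-f(s,t,\hat x(t),u_n(s))\big]dt.$$

Where $u_n(s)=\hat u(s)$, this equals the second component of $D(u_n)$. Both functions are $O(\varepsilon_n)$ uniformly in $s$. Therefore $\mathcal T_{u_n}\xi_n-\xi_n=\varepsilon_nw+o(\varepsilon_n)$ in $L_1$.

Next,

$$\varepsilon_n^{-1}\big[\mathcal T_{u_n}(\xi_n+\varepsilon_nz)-\mathcal T_{u_n}\xi_n\big]\to\mathcal Lz\quad\text{in }L_1. \tag{11}$$

Indeed, every subsequence has a further subsequence along which, for a.e. $s$, we have $\xi_n[s]\to\hat x[s]$ and eventually $u_n[s]=\hat u[s]$. Along it the convergence (11) holds a.e. by (H1), and it is dominated by $M\|z(\cdot)\|$.

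Thus $\xi_n+\varepsilon_nz$ solves (2) for $u_n$ up to an error $o(\varepsilon_n)$ in $L_1$. By (6), $x_{u_n}=\xi_n+\varepsilon_nz+o(\varepsilon_n)$. The argument for (11), applied to $g$, now gives

$$G(u_n)=\int_I g(t,\xi_n[t],u_n[t])\,dt+\varepsilon_n\int_I\hat g_e(t)z[t]\,dt+o(\varepsilon_n).$$

The first integral is $G(\hat u)+\varepsilon_n\gamma+o(\varepsilon_n)$. ∎

Let $\Sigma_r=\{\alpha\in\mathbb R^r:\alpha_j\ge0,\ \sum\alpha_j=1\}$. We call a set $\mathcal K\subseteq W$ with $0\in\mathcal K$ *regular* if any $d_1,\dots,d_r\in\mathcal K$ admit a constant $C$ with the following property. For every $\eta>0$ there are $\varepsilon\in(0,\eta)$ and controls $u_\alpha$, depending $\varrho$-continuously on $\alpha\in\Sigma_r$, such that

$$\varrho(u_\alpha,\hat u)+\|\xi_{u_\alpha}-\hat x\|_1\le C\varepsilon,\qquad \Big\|D(u_\alpha)-\varepsilon\sum_j\alpha_jd_j\Big\|\le C\eta\varepsilon. \tag{12}$$

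**LEMMA 2.** If $\hat u$ is locally optimal and $\mathcal K$ is regular, there is a multiplier $\lambda$ such that $\lambda\Lambda d\ge0$ for all $d\in\mathcal K$.

*Proof.* Let $\mathcal C$ be the convex hull of $\Lambda\mathcal K$, and put

$$\mathcal O=\{(o_0,o_2):\ o_0<0,\ G_2(\hat u)+o_2\in\operatorname{int}Q\},$$

$$\mathcal C'=\{\zeta-(o_0,0,o_2):\ \zeta\in\mathcal C,\ (o_0,o_2)\in\mathcal O\}.$$

If $0$ is not an interior point of the projection of $\mathcal C$ to $\mathbb R^\ell$, separation gives a multiplier $(0,\lambda_1,0)$. Otherwise this projection has an affine section near $0$, so the convex set $\mathcal C'$ has interior points.

If $0\notin\operatorname{int}\mathcal C'$, there is $\lambda\ne0$ with $\lambda\zeta\ge\lambda_0o_0+\lambda_2o_2$ on $\mathcal C\times\mathcal O$. Taking $\zeta=0$ shows that $\lambda$ is a multiplier. Letting $(o_0,o_2)\to0$ gives the assertion.

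It remains to exclude $0\in\operatorname{int}\mathcal C'$. In that case choose a simplex $P\subset\mathbb R^\ell$ with $0$ in its interior such that $(0,p,0)\in\mathcal C'$ for every vertex $p$. Interpolating between the vertices, we find $d_1,\dots,d_r\in\mathcal K$ and an affine map $\alpha:P\to\Sigma_r$ with

$$\sum_j\alpha_j(p)\Lambda d_j=(o_0(p),\,p,\,o_2(p)),\qquad (o_0(p),o_2(p))\in\mathcal O. \tag{13}$$

Take $\varepsilon_n$ and $u_{n,\alpha}$ from (12) with $\eta=1/n$. The maps

$$F_n(p)=\varepsilon_n^{-1}\big(G(u_{n,\alpha(p)})-G(\hat u)\big)$$

are continuous. By Lemma 1, applied along convergent sequences in $P$, they tend uniformly to (13).

Let $F_{n,1}$ be the $\mathbb R^\ell$-component of $F_n$. For large $n$ the map $p\mapsto p-F_{n,1}(p)$ sends $P$ into itself, so Brouwer's theorem gives $p$ with $F_{n,1}(p)=0$. The other two components of $F_n(p)$ form a point of $\mathcal O$. As $Q$ is convex, $u_{n,\alpha(p)}$ satisfies the side conditions, and its cost is smaller than that of $\hat u$. This contradicts local optimality. ∎

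## 4. THE INTEGRAL MINIMUM PRINCIPLE

The *boundary* of a partition of a set $A$ consists of those $s\in A$ for which some $\theta_is$ lies in $A$ but in another cell than $s$. A finite partition of $I$ is *$\sigma$-fine* if each cell, and also the boundary, has measure less than $\sigma$.

**LEMMA 3.** Let $c>0$ and let $\mathcal E$ be a class of sets. Suppose that every $A'\subseteq A$ of positive measure contains a set $B\in\mathcal E$ with $\operatorname{cut}_{A'}(B)<c\,m(B)$. Then, up to a null set, $A$ has a countable partition into members of $\mathcal E$ whose boundary has measure at most $c\,m(A)$.

*Proof.* By transfinite induction remove such a set $B_\nu$ from the current remainder $A_\nu$, as long as $m(A_\nu)>0$. Every $B_\nu$ has positive measure, so the procedure stops at a countable ordinal. An edge between $B_\nu$ and a later cell is counted in $\operatorname{cut}_{A_\nu}(B_\nu)$. These numbers have sum at most $c\,m(A)$. ∎

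The next lemma is an approximate Lyapunov theorem in which the sets are nearly invariant under the shifts.

**LEMMA 4.** Suppose that $\sigma$-fine partitions exist for all $\sigma>0$. Let $\varphi$ be a Bochner integrable function on $I$ with values in a Banach space, and let $\eta>0$. Then there is a Borel map $\omega:I\to[0,1]$ such that for all $a\in[0,1]$

$$m\{\omega<a\}=aT,\qquad \Big\|\int_{\{\omega<a\}}\varphi\,dt-a\int_I\varphi\,dt\Big\|\le\eta,\qquad \operatorname{cut}_I\{\omega<a\}\le\eta.$$

*Proof.* By approximation in $L_1$ we may assume that $\varphi$ takes values in a space of finite dimension $p$ and that $\|\varphi\|\le K$. For a $\sigma$-fine partition $(P_\nu)$ the vectors

$$\int_{P_\nu}\varphi\,dt-\frac{m(P_\nu)}T\int_I\varphi\,dt$$

have sum zero and norms at most $2K\sigma$. By the Steinitz lemma [9] they can be ordered so that all partial sums have norm at most $2pK\sigma$. With this order put

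$$\omega(s)=\frac1T\Big(\sum_{\mu<\nu}m(P_\mu)+m(P_\nu\cap[0,s])\Big),\qquad s\in P_\nu.$$

Up to a null set, $\{\omega<a\}$ consists of the first few cells and a part of the next one. It has measure $aT$, and the norm in question is at most $2(p+1)K\sigma$. By (4) its cut is at most $C\sigma$. It remains to take $\sigma$ small. ∎

**LEMMA 5.** Suppose that $\sigma$-fine partitions exist for all $\sigma>0$. Let $v_1,\dots,v_r$ be controls, $0<\varepsilon\le1/r$ and $\tau>0$. Then there are controls $u_\alpha$, continuous in $\alpha\in\Sigma_r$, such that $\varrho(u_\alpha,\hat u)\le\varepsilon T$ and

$$\|\xi_{u_\alpha}-\hat x\|_1\le\varepsilon\sum_j\|\xi_{v_j}-\hat x\|_1+\tau,\qquad \Big\|D(u_\alpha)-\varepsilon\sum_j\alpha_jD(v_j)\Big\|\le\tau.$$

*Proof.* Apply Lemma 4 to the function whose components are all the $\delta_{v_j}$ and $\|\xi_{v_j}-\hat x\|$. The sets

$$B_j=\Big\{\frac{j-1}r\le\omega<\frac{j-1}r+\varepsilon\alpha_j\Big\}$$

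are disjoint and have measure $\varepsilon\alpha_jT$. Put $(u_\alpha,\tilde\xi)=(v_j,\xi_{v_j})$ on $B_j$, and $(u_\alpha,\tilde\xi)=(\hat u,\hat x)$ elsewhere. Then $u_\alpha$ is continuous in $\alpha$.

Outside a set $N_\alpha$ of measure at most $2r\eta$, the points $\theta_0s,\dots,\theta_ks$ lie either all in the same $B_j$ or all outside $\bigcup B_j$. At such $s$ the pair $(u_\alpha,\tilde\xi)$ satisfies (8), and

$$\Phi(s,\tilde\xi[s],u_\alpha[s])-\hat\Phi(s)=\sum_j1_{B_j}(s)\delta_{v_j}(s).$$

On $N_\alpha$ the errors in both identities are at most $2b$. The analogue of (6) for (8) gives

$$\|\xi_{u_\alpha}-\tilde\xi\|_1+\Big\|D(u_\alpha)-\sum_j\int_{B_j}\delta_{v_j}\,dt\Big\|\le C\int_{N_\alpha}b\,dt.$$

By Lemma 4, the integrals of $\delta_{v_j}$ and of $\|\xi_{v_j}-\hat x\|$ over $B_j$ differ from $\varepsilon\alpha_j$ times their integrals over $I$ by at most $2\eta$. All these errors tend to zero with $\eta$, uniformly in $\alpha$. ∎

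**THEOREM 1.** For shifts satisfying (S) the following are equivalent.

(a) There is no expanding set.

(b) There are $\sigma$-fine partitions for all $\sigma>0$.

(c) For every process, every locally optimal control of (7) satisfies (IP) with some multiplier.

(d) For every process with $f=0$, the set of all values $G(u)$ has convex closure.

If there is an expanding set, (IP) fails at a globally optimal control of a Volterra process with $U=\{0,1\}$ and no side conditions.

*Proof.* (a) ⇒ (b). Let $c>0$ and $m(A')>0$. Since (5) fails for $A'$ with $\kappa=c/T$, there is $B\subset A'$ with

$$\operatorname{cut}_{A'}(B)<\frac cT\,m(B)\,m(A'\setminus B).$$

Passing to the complement if necessary, we have $m(B)\le m(A')/2$ and $\operatorname{cut}_{A'}(B)<c\,m(B)$. By Lemma 3, any set $A$ splits into cells of measure at most $m(A)/2$, with boundary of measure at most $c\,m(A)$.

Start with $I$ and repeat this $n$ times. The cells then have measure at most $2^{-n}T$, and the boundary has measure at most $ncT$. Choose $n$ large and then $c$ small. Finally merge a tail of cells of small total measure into one cell.

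(b) ⇒ (c). Lemma 5 with $\tau=\varepsilon^2$ shows that the set of all $D(v)$ is regular. Apply Lemma 2.

(b) ⇒ (d). If $f=0$, then $\xi_u=x_u$, and the first component of $D(u)$ is $G(u)-G(\hat u)$. Lemma 5 with $r=1$ shows that $(1-\varepsilon)G(\hat u)+\varepsilon G(v_1)$ is a limit of values of $G$. Here $\hat u$, $v_1$ and $\varepsilon\in(0,1)$ are arbitrary.

Now let $A$ satisfy (5). We show that (c) and (d) fail. Take $U=\{0,1\}$, write $B=A\cap\{u=1\}$, and note that

$$\operatorname{cut}_A(B)=\int_I\chi(t,u[t])\,dt,\qquad \chi(t,\mathbf v)=\sum_{i=1}^k1_{A\cap\theta_i^{-1}A}(t)\,|v_0-v_i|.$$

The map $u\mapsto(\operatorname{cut}_A(B),m(B))$ takes the values $(0,0)$ and $(0,m(A))$. By (5) it stays away from their midpoint. So (d) fails.

Next consider the process

$$w(s)=1_A(s)u(s),\qquad y(s)=\int_0^sw\,dt,$$

$$g=\chi(t,u[t])+\kappa\,1_A(t)u(t)\big(2y(t)-m(A)\big).$$

Its cost is $\operatorname{cut}_A(B)-\kappa\,m(B)m(A\setminus B)\ge0$, so $\hat u=0$ is optimal. A multiplier is a number $\lambda_0>0$. We have $\hat g_e=0$, hence $\psi=0$, and the $y$-component of every frozen state vanishes. Thus (IP) would require

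$$\operatorname{cut}_A(B)-\kappa\,m(A)m(B)\ge0$$

for all $B\subseteq A$. This is false for $B=A$. ∎

## 5. NECESSARY OPTIMALITY CONDITIONS FOR ARBITRARY SHIFTS

We now derive a condition that also holds when there are expanding sets. By (S), the orbit relation has a Radon–Nikodym cocycle [8]. This is a positive Borel function $J(t,s)$, $t\in O(s)$, such that

$$\int_I\sum_{t\in O(s)}\varphi(s,t)J(t,s)\,ds=\int_I\sum_{s\in O(t)}\varphi(s,t)\,dt \tag{14}$$

for all Borel $\varphi\ge0$. If $\vartheta$ is a composition of smooth shifts and their inverses, then $J(\vartheta s,s)=|\vartheta'(s)|$ a.e.

We discard a null union of orbits so that, at every remaining point, $\hat x$ satisfies (8) for $\hat u$, the bounds of Section 2 hold, and $\sum_nM_0^nb<\infty$. For any function $\pi$ from an orbit to $U$, define on that orbit

$$\xi^0_\pi=\hat x,\qquad \xi^{n+1}_\pi(t)=h(t,\xi^n_\pi[t],\pi[t])+Y(t,\pi(t)).$$

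We call $F=\{\pi\ne\hat u\}$ the support of $\pi$. By induction,

$$\|\xi^{n+1}_\pi-\xi^n_\pi\|\le M_0^n(b\,1_{F^{(1)}}).$$

So the iterates converge at every point to a solution $\xi_\pi$ of (8) on the orbit. For a control $u$ this construction gives $\xi_u$.

Define $\delta_\pi$ as in Section 3, and define $\delta^n_\pi$ in the same way with $\xi^n_\pi$ in place of $\xi_\pi$. Then $\delta_\pi^n(t)$ depends only on the values of $\pi$ within distance $n+1$ of $t$. It vanishes if $F$ has no point there. Moreover,

$$\|\delta^0_\pi\|\le b\,1_{F^{(1)}},\qquad \|\delta_\pi-\delta^n_\pi\|\le K_n(b\,1_{F^{(1)}}), \tag{15}$$

where

$$K_n\varphi=C\sum_{i=0}^k\sum_{j\ge n}(M_0^j\varphi)\circ\theta_i.$$

The $K_n$ are positive operators on $L_1(I)$, and $\|K_n\|\to0$ by (H2).

A *packet* at $s$ is a function $\pi:O(s)\to U$ with finite support $F$. Put

$$\Delta(s,\pi)=\sum_{t\in O(s)}J(t,s)\,\delta_\pi(t),\qquad \beta(s,\pi)=\sum_{t\in F^{(1)}}J(t,s)\,b(t).$$

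For a.e. $s$ the first series converges absolutely for all packets at once. Indeed, if $F\subseteq\{s\}^{(N)}$, then by (15)

$$\|\delta_\pi(t)\|\le\varphi(s,t):=\big[(1+K_0)(b\,1_{\{s\}^{(N+1)}})\big](t).$$

Since the degrees are bounded, $\sum_s\varphi(s,\cdot)\le C_N(1+K_0)b\in L_1(I)$, and (14) applies.

The *packet principle* is the condition that, for a.e. $s$ and every packet $\pi$ at $s$,

$$\sum_{t\in O(s)}J(t,s)\big[H(t,\xi_\pi[t],\pi[t])-\hat H(t)\big]\ge0. \tag{PP}$$

Its left-hand side is $\lambda\Lambda\Delta(s,\pi)$. For the equation in (3) the sum is finite, and one-point packets give the familiar pointwise condition for delayed controls.

**LEMMA 6.** Let $\pi_s$, $s\in S$, be a Borel family of packets whose supports $F_s$ have mutual graph distances greater than $2n+2$. Let $u=\pi_s$ on $F_s$, and $u=\hat u$ outside $F=\bigcup F_s$. Then

$$\varrho(u,\hat u)+\|\xi_u-\hat x\|_1\le C\int_S\beta(s,\pi_s)\,ds,$$

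$$\Big\|D(u)-\int_S\Delta(s,\pi_s)\,ds\Big\|\le2\|K_n\|\int_S\beta(s,\pi_s)\,ds,$$

and $\int_S\beta(s,\pi_s)\,ds\le\|b\|_1$.

*Proof.* The sets $F_s^{(1)}$ are disjoint. Hence (14) gives $\int_S\beta(s,\pi_s)\,ds=\int_{F^{(1)}}b\,dt$. This proves the last assertion. Together with (9) and $b\ge1$ it also proves the first.

A ball of radius $n+1$ meets at most one $F_s$. Therefore $\delta^n_u=\sum_s\delta^n_{\pi_s}$, where each term is extended by zero outside its orbit. By (15),

$$\Big\|\delta_u-\sum_s\delta_{\pi_s}\Big\|\le2K_n(b\,1_{F^{(1)}}),\qquad \sum_s\|\delta_{\pi_s}\|\le(1+K_0)b.$$

Integrate and use (14). ∎

Let $\mathcal K_0$ be the set of $d\in W$ for which there is an integer $N$ with the following property. For every $\eta>0$ there are a set $S$ of positive measure and a Borel family of packets with

$$F_s\subseteq\{s\}^{(N)},\qquad \beta(s,\pi_s)\le N,\qquad \|\Delta(s,\pi_s)-d\|\le\eta\qquad(s\in S). \tag{16}$$

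**LEMMA 7.** (i) The set $\mathcal K_0$ is regular. The controls in (12) can be chosen so that $\{u_\alpha\ne\hat u\}$ has finite components.

(ii) If $\lambda\Lambda d\ge0$ for all $d\in\mathcal K_0$, then (PP) holds.

*Proof.* (i) Clearly $0\in\mathcal K_0$. Let $d_1,\dots,d_r\in\mathcal K_0$, with a common $N$, and let $\eta>0$. Choose sets $S_j$ and packets as in (16). Choose $n$ with $\|K_n\|\le\eta$, and put $p=2N+2n+2$.

Each $s$ lies in a rational interval that contains no other point of the finite set $\{s\}^{(p)}$. Hence $S_1$ has a subset $S_1'$ of positive measure whose points have mutual graph distances greater than $p$. By (4) we can take $S_1'$ so small that the other $S_j$ keep positive measure when $(S_1')^{(p)}$ is removed from them. Continuing in this way, we obtain disjoint sets $S_j'\subseteq S_j$ of positive measure such that distinct points of their union have distance greater than $p$.

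Let $0<\varepsilon<\min(\eta,m(S_1'),\dots,m(S_r'))$. To define $u_\alpha$, insert the $j$-th family of packets at the points of the initial part of $S_j'$ of measure $\varepsilon\alpha_j$. By (4), $u_\alpha$ is continuous in $\alpha$. Lemma 6 gives (12), with a constant independent of $\eta$. The supports are finite and mutually nonadjacent.

(ii) Suppose that (PP) fails. Then for some $N$ there is a non-null set of points $s$ admitting a packet with

$$F\subseteq\{s\}^{(N)},\qquad\beta(s,\pi)\le N,\qquad\lambda\Lambda\Delta(s,\pi)\le-1/N.$$

Enumerate $\{s\}^{(N)}$ in increasing order. Packets supported there are then parametrized by a finite power of $U$, and these conditions are Borel. The Jankov–von Neumann selection theorem [12, Theorem 18.1] gives a measurable choice of such packets. It is Borel on a set $S$ of positive measure.

Since $W$ is separable, the image of $m|_S$ under $s\mapsto\Delta(s,\pi_s)$ has a point $d$ in its support. Then $d\in\mathcal K_0$ and $\lambda\Lambda d\le-1/N$, a contradiction. ∎

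Lemmas 2 and 7 give

**THEOREM 2.** For all shifts satisfying (S) and every process, every locally optimal control of (7) satisfies (PP) with some multiplier.

## 6. HYPERFINITE SHIFTS AND SUFFICIENCY

By Lemma 7(i), every $d\in\mathcal K_0$ is a limit of positive multiples of vectors $D(u)$. So by Lemma 7(ii), (IP) always implies (PP) with the same $\lambda$. We determine when the converse holds.

**THEOREM 3.** For shifts satisfying (S) the following are equivalent.

(a) The shifts are hyperfinite.

(b) For every process, every control $\hat u$ and every $\lambda\in Z^*$, (PP) implies (IP).

(c) For every process with $f=0$, a control that satisfies the side conditions, and satisfies (PP) for a multiplier with $\lambda_0>0$, is globally optimal.

*Proof.* (a) ⇒ (b). Fix a control $v$ and an integer $n$. Let $I\setminus R$ have finite components, and let $S$ be the Borel set of the least points of these components. Put $u=\hat u$ on $R^{(n+1)}$ and $u=v$ elsewhere.

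For $s\in S$ let $\pi_s$ agree with $u$ on the component of $s$, and with $\hat u$ on the rest of $O(s)$. A path between different components passes through $R$. Hence the supports of these packets have mutual distances at least $2n+4$. By Lemma 6 and (PP),

$$\lambda\Lambda D(u)\ge-2\|\lambda\Lambda\|\,\|K_n\|\,\|b\|_1.$$

Let $m(R)\to0$. By (4), $\varrho(u,v)\to0$, so the same inequality holds for $v$. Now let $n\to\infty$.

(b) ⇒ (c). For $f=0$, (IP) says that $\lambda G(u)\ge\lambda G(\hat u)$ for all $u$. If $u$ satisfies the side conditions, then

$$\lambda_0\big(G_0(u)-G_0(\hat u)\big)\ge-\lambda_2\big(G_2(u)-G_2(\hat u)\big)\ge0.$$

(c) ⇒ (a). Suppose that the shifts are not hyperfinite, and let $\mathcal E$ be the class of sets with finite components. If $I$ is partitioned into members of $\mathcal E$, the complement of the boundary belongs to $\mathcal E$. Therefore the hypothesis of Lemma 3 fails on $I$ for some $c>0$. This gives a set $A$ of positive measure with

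$$\operatorname{cut}_A(B)\ge c\,m(B)\quad\text{for all }B\subseteq A\text{ with finite components}. \tag{17}$$

Take $h=f=0$, $U=\{0,1\}$, no side conditions, and

$$G(u)=\operatorname{cut}_A(B)-c\,m(B),\qquad B=A\cap\{u=1\}.$$

Let $\hat u=0$ and $\lambda=1$, so that $\lambda\Lambda D(u)=G(u)$. By (17) and Lemma 7(i), $\lambda\Lambda d\ge0$ on $\mathcal K_0$. Thus (PP) holds. But $G(1)=-c\,m(A)<G(0)$, so $\hat u$ is not optimal. ∎

**COROLLARY.** Let (S) hold. In each of the following cases the shifts are hyperfinite. Hence (IP) is necessary for local optimality in every process, and it is equivalent to (PP).

1. $k=1$.
2. The shifts are piecewise restrictions of elements of a countable solvable group of nonsingular Borel bijections of $\mathbb R$. This includes piecewise affine shifts and commuting $C^1$ diffeomorphisms.

*Proof.* Up to a null set, the orbit relation is an increasing union of Borel equivalence relations $\mathcal R_n$ with finite classes. For a single countable-to-one Borel map this is proved in [6]. For nonsingular actions of countable amenable groups it is proved in [5], and the property passes to subrelations.

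Let $R_n$ be the set of $s$ such that $(s,\theta_is)\notin\mathcal R_n$ for some $i$. Then $m(R_n)\to0$, and $I\setminus R_n$ has finite components. Apply Theorems 2 and 3. ∎

**REMARK 2.** Consider $k$-tuples of $C^1$ maps with positive derivative from fixed compact subintervals into $(0,T)$, extended by the identity. The conditions of Theorem 1 hold for a residual set of such tuples in the $C^1$ topology.

Indeed, the measure of the boundary of a fixed partition depends continuously on the tuple. This is seen by approximating indicators in $L_1$ by continuous functions. So the tuples having a $\sigma$-fine partition form an open set. This set is also dense: interpolate a given tuple piecewise affinely, take a $\sigma$-fine partition by the Corollary and Theorem 1, and round the corners on sufficiently short intervals. Now intersect over $\sigma=1/n$.

## 7. A PROCESS WITH TWO ANALYTIC DELAYS

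For an integer $q\ge2$ define on $\mathbb R$

$$\theta_1(t)=t-\frac\pi2,\qquad \theta_2(t)=t-\pi+\arctan\frac{\cos^2t}{q+\sin t\cos t}. \tag{18}$$

Then $t-\pi\le\theta_2(t)<t-\pi/2$, and

$$\tan\theta_1(t)=-\frac1{\tan t},\qquad \tan\theta_2(t)=\tan t+\frac1q.$$

Both maps are analytic with positive derivative. On the projective line $\mathbb R/\pi\mathbb Z$ they act as the matrices

$$\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\begin{pmatrix}1&1/q\\0&1\end{pmatrix}.$$

Let $\Gamma\subset SL_2(\mathbb Q)$ be the group these matrices generate. Their product has trace $1/q$, which is not an algebraic integer, so it is elliptic of infinite order. The closure of $\Gamma$ therefore contains a conjugate of $SO(2)$, which is a maximal closed subgroup of $SL_2(\mathbb R)$. It also contains a parabolic element. Hence $\Gamma$ is dense.

We use the following case of [4, Theorem A].

*Let $\Gamma$ be a dense subgroup of $SL_2(\mathbb R)$ whose elements have algebraic entries, and let $\Omega\subset SL_2(\mathbb R)$ be compact with nonempty interior. There are a finite set $\Gamma_0\subset\Gamma$ and a constant $C$ such that, with respect to Haar measure,*

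$$\|\Xi\|_{L_2(\Omega)}\le C\sum_{\gamma\in\Gamma_0}\|\Xi(\gamma^{-1}\,\cdot)-\Xi\|_{L_2(\Omega)} \tag{19}$$

*for all $\Xi\in L_2(SL_2(\mathbb R))$ with $\int_\Omega\Xi=0$.*

**LEMMA 8.** There is $C_0=C_0(q)$ such that every bounded Borel function $u$ on $[0,2\pi]$, with mean value $\bar u$, satisfies

$$\int_0^{2\pi}(u-\bar u)^2dt\le C_0\Big[\int_{\pi/2}^{2\pi}(u-u\circ\theta_1)^2dt+\int_\pi^{2\pi}(u-u\circ\theta_2)^2dt\Big]. \tag{20}$$

*Proof.* Choose $\Omega$ invariant under left multiplication by $SO(2)$, and fix a point $t_0$ of the projective line. The map $a\mapsto at_0$ carries Haar measure on $\Omega$ to a multiple of Lebesgue measure on $\mathbb R/\pi\mathbb Z$.

Let $\varphi$ be a bounded Borel function on $\mathbb R/\pi\mathbb Z$ with mean $\bar\varphi$. Put $\Xi(a)=\varphi(at_0)-\bar\varphi$ on $\Omega\cup\Gamma_0^{-1}\Omega$, and $\Xi=0$ elsewhere. Then (19) gives

$$\|\varphi-\bar\varphi\|_2\le C\sum_{\gamma\in\Gamma_0}\|\varphi\circ\gamma^{-1}-\varphi\|_2\le C'\sum_{i=1}^2\|\varphi\circ\theta_i-\varphi\|_2. \tag{21}$$

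For the second inequality, write each $\gamma^{-1}$ as a word in the generators and their inverses, and use that composition with a diffeomorphism is bounded on $L_2$.

Denote the bracket in (20) by $V^2$. Let $\varphi$ be the $\pi/2$-periodic function that equals $u$ on $[0,\pi/2)$. The first term of the bracket gives $\|u-\varphi\|_{L_2(0,2\pi)}\le CV$. As $\theta_2$ maps $[\pi,2\pi]$ into $[0,2\pi]$, the second term then gives $\|\varphi-\varphi\circ\theta_2\|_{L_2(\pi,2\pi)}\le CV$. Also $\varphi\circ\theta_1=\varphi$. By (21), $\varphi$ lies within $CV$ of a constant in $L_2$, and hence so does $u$. ∎

**THEOREM 4.** For every integer $q\ge2$, the interval $[0,2\pi]$ is expanding for the delays (18). Moreover, there is $\kappa>0$ such that the following holds for all sufficiently large integers $n$, with $T=2\pi n$. In the problem

$$\int_0^T\Big[8\kappa n^2y(t)^2+\sum_{i=1}^2\big(u(t)-u(\theta_it)\big)^2-\kappa u(t)^2\Big]dt=\min!$$

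$$\dot y=u,\qquad y(0)=0,\qquad |u(t)|\le1,\qquad u(t)=0\ \text{ for }t<0,$$

the cost is a strictly convex functional of $u$. The unique optimal control is $\hat u=0$, and it violates the minimum principle (3).

*Proof.* For $u=1_B$, inequality (20) gives (5) with $A=[0,2\pi]$.

Put $\kappa=1/(4C_0)$ and $\mathcal D(u)=\int_0^T\sum_i(u-u\circ\theta_i)^2dt$. The maps (18) commute with translation by $2\pi$. So (20) applies on each of the $n$ intervals $[2\pi j,2\pi(j+1)]$. On each of them the integral of $u$ is at most $2\max|y|$ in absolute value. Summing, we obtain

$$\|u\|_2^2\le C_0\mathcal D(u)+n\max y^2.$$

Furthermore,

$$n\max y^2\le2n\|y\|_2\|u\|_2\le\tfrac12\|u\|_2^2+2n^2\|y\|_2^2.$$

Hence

$$8\kappa n^2\|y\|_2^2+\mathcal D(u)-\kappa\|u\|_2^2\ge\kappa\|u\|_2^2.$$

The cost is therefore a positive definite quadratic form, and $\hat u=0$ is the unique optimal control.

By Remark 1 the problem is a process in our sense, once $y^2$ is modified for $|y|>T$ so as to have a bounded derivative. Since $\hat y=0$, the adjoint function vanishes. Thus (3) would require $\mathcal D(u)\ge\kappa\|u\|_2^2$ for all controls.

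Take $u=1$ on $[0,T]$. Only times with $\theta_it<0$ contribute to $\mathcal D(u)$, so $\mathcal D(u)\le3\pi/2$. On the other hand $\kappa\|u\|_2^2=\kappa T$. So (3) fails as soon as $\kappa T>3\pi/2$. ∎

**REMARK 3.** As $q\to\infty$, the delays $t-\theta_i(t)$ tend to the constants $\pi/2$ and $\pi$, uniformly with all derivatives. By Theorems 1 and 4 and the Corollary, an arbitrarily small analytic perturbation of two commensurable constant delays can therefore destroy the general validity of (IP) on the fixed interval $[0,2\pi]$.

**REMARK 4.** The conditions of Theorems 1 and 3 are different. Identify $I$ with $I\times[0,1]$ by a measure preserving Borel isomorphism, and let the shifts of Theorem 4 act on the first factor. Partitions of the second factor give $\sigma$-fine partitions, so (IP) is necessary for every process. These shifts are not hyperfinite. Otherwise, by Fubini's theorem, those of Theorem 4 would be hyperfinite, contrary to Theorems 2–4.

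## 8. OUTLOOK

1. By Remark 2, the failure of (IP) is not stable under $C^1$ perturbations of the delays. We do not know whether it occurs on an open set in the $C^2$ topology. The proof of Lemma 8 uses the arithmetic nature of $\Gamma$ and does not decide this.

2. We have assumed that the shifts are prescribed, and that the side conditions are finitely many equations together with a convex inclusion with nonempty interior. Shifts depending on the state, and constraints imposed on $x(s)$ at every $s$, are not covered.
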